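\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximizing over the Reaction in Sweeping Process Control:\\ Any Two of Three Conditions, but Not All Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Mayer problem for a sweeping process with a fixed prox-regular $C^2$ sweeping set, a smooth drift, regular mixed constraints, a Lipschitz cost and a free right endpoint. When the sweeping term is written as a complementarity condition, the reaction of the boundary becomes a control, and one may ask whether the Hamiltonian is maximized with respect to it. We compare this property of a costate with two properties known from penalization: the sign condition on the measure multiplier, and the boundary conditions in limiting form. At every Pontryagin local minimizer, any two of the three properties hold for some costate. We give a global minimizer in $\R^6$ at which no costate has all three. For smooth or convex endpoint data, all three hold together. No finitely additive multipliers are needed. We also determine exactly when the linearized complementarity system has closed image.
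\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the following problem on the time interval $[0,1]$:
\begin{align*}
(P)\quad\text{Minimize}\quad & g(x(1))\\
\text{s.t.}\quad & \dot x(t)\in f(x(t),u(t))-N_C(x(t))\quad\text{a.e.},\\
& x(0)\in C_0\subset C,\\
& h(x(t),u(t))\le 0\quad\text{a.e.}
\end{align*}
The controls belong to $L^\infty([0,1];\R^m)$, and $C=\{x\in\R^n:\psi(x)\le0\}$ has a smooth boundary. The differential inclusion is equivalent to
\begin{equation}\label{eq:comp}
\dot x=f(x,u)-v\nabla\psi(x),\qquad v\ge0,\qquad \psi(x)\le0,\qquad v\,\psi(x)=0 .
\end{equation}
We call $v$ the \emph{reaction}.

Cortez, Khalil and Sol\'is \cite{CKS} treat $(P)$ in two ways. The first is exponential penalization. It leads to a maximum condition in $u$, a sign condition on the measure in the adjoint equation, and boundary conditions with limiting normals and subgradients. The second regards $(u,v)$ as the control in \eqref{eq:comp}. It leads to stationarity conditions in $v$, but it involves purely finitely additive multipliers (charges), needs a closed image hypothesis, and gives no maximum condition. The comparison of the two approaches is left open in \cite{CKS}.

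This suggests a question. \emph{If the reaction is a control, does it satisfy the maximum condition, and does it do so with a costate that keeps the properties supplied by penalization?} Three properties of a costate are involved:
\begin{itemize}
\item[(M)] the Hamiltonian is maximized with respect to the pair $(u,v)$;
\item[(D)] the measure multiplier is dissipative, i.e., it has the sign of the normal component of the costate;
\item[(L)] the boundary conditions hold in limiting form, and not only in Clarke's form.
\end{itemize}
For regular $h$, we prove that any two of them can be obtained together, and that in general the three cannot (Theorem \ref{thm:main}). In particular, a method of proof that yields (L) for all Lipschitz costs cannot yield both (M) and (D). We obtain that pair by a topological argument.

Maximum principles by penalization have been developed in a series of works, including \cite{dPFS}. The most general ones that we know are due to Chamoun and Zeidan \cite{CZ} and to Bettiol, Bruneau and Rouot \cite{BBR}. They allow moving sets with corners and nonsmooth drifts, which we do not treat. They contain conditions of type (D) and (L), but not (M). Discrete approximations give maximization conditions for the control in the drift and for modified Hamiltonians, cf.\ \cite{HM,CMNP}. For controlled moving sets, \cite[Example 5.4]{HM} points out that the conventional maximum condition can fail. Guo and Ye \cite{GY} treat complementarity constraints under regularity with respect to the control, which \eqref{eq:comp} lacks. Degeneracy caused by charges is studied in \cite{BC} for one non-regular mixed inequality.

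Two results are closest to our pair (M), (D). Brokate and Christof \cite{BrC} prove strong stationarity, which includes a sign condition on the costate, for the scalar stop operator when the admissible control directions are dense. Under control constraints strong stationarity fails (Remark \ref{rem:ex}). Harder \cite{Har} uses the Poincar\'e--Miranda theorem to obtain conditions between strong and M-stationarity for finite-dimensional complementarity programs. The sign pattern in Theorem \ref{thm:E} is a continuous-time counterpart of his, and the idea of using that theorem comes from his paper. Our counterexample is related in spirit to the incompatibility of different transversality conditions found by Bressan \cite{Bre} and Sussmann \cite{Sus}, but its construction is different.

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:main} states the results. Section \ref{sec:NP} examines the hypotheses and multipliers of the non-regular approach of \cite{CKS}. The necessary conditions are proved in Section \ref{sec:proof}, and the counterexample is given in Section \ref{sec:cex}.

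\medskip\noindent\textbf{Notation.}
We write $\partial$, $N$ for the limiting subdifferential and normal cone \cite{Mor}, and $\bar\partial$, $\bar N$ for those of Clarke \cite{Cla}. The closed unit ball is $\B$, and $a^\pm=\max(\pm a,0)$. A signed measure $\mu$ has support $S_\mu$ and negative part $\mu^-$. A star denotes evaluation along the reference process. A function $p\in BV$ is right continuous on $(0,1)$; we set $p(0-)=p(0)$ and $dp(\{0\})=p(0+)-p(0)$. The letter $K$ denotes constants that may change from line to line.

\section{Assumptions}\label{sec:ass}

\begin{itemize}
\item[H1] The function $f:\R^n\times\R^m\to\R^n$ is of class $C^1$.
\item[H2] The function $\psi$ is of class $C^2$, and $\nabla\psi\ne0$ on $\{\psi=0\}$. The set $C$ is uniformly prox-regular, which is automatic if it is convex or compact.
\item[H3] The function $h:\R^n\times\R^m\to\R^l$ is of class $C^1$ and regular: wherever $h\le0$, the gradients $\nabla_uh^j$ of the active components are linearly independent.
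\item[H4] The set $C_0\subset C$ is closed, and $g$ is Lipschitz with constant $K_g>0$.
\end{itemize}
We do not assume convexity of the velocity sets. Along a solution of \eqref{eq:comp}, the derivative of $\psi(x(\cdot))$ vanishes a.e.\ on $\{\psi(x)=0\}$. Hence
\begin{equation}\label{eq:v}
v=\ip{\nabla\psi(x)}{f(x,u)}/|\nabla\psi(x)|^2\ \text{ a.e.\ on }\{\psi(x)=0\},\qquad v=0\ \text{ a.e.\ elsewhere}.
\end{equation}
In particular, $v$ is bounded and $x$ is Lipschitz.

\section{The maximum condition in the reaction}\label{sec:main}

\begin{definition}\label{def:min}
A feasible process $(x^*,u^*,v^*)$ is a \emph{Pontryagin local minimizer} if for every $R$ there is $\e>0$ such that $g(x^*(1))\le g(x(1))$ for all feasible processes with
\[
\|u\|_{L^\infty}\le R,\qquad \|x-x^*\|_C+\|(u,v)-(u^*,v^*)\|_{L^1}<\e .
\]
\end{definition}

Global and strong local minimizers have this property. We set
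\[
\Omega(x)=\{u:h(x,u)\le0\},\qquad \n(t)=\nabla\psi(x^*(t)),\qquad I=\{t:\psi(x^*(t))=0\},
\]
and we denote by $S\subset I$ the support of the measure $v^*dt$. Given $p$, we always write
\[
q(t)=\ip{p(t)}{\n(t)} .
\]

\begin{definition}\label{def:costate}
A \emph{costate} is a triple $(p,\mu,\nu)$, with $p\in BV([0,1];\R^n)$, $\mu$ a finite signed Radon measure with $S_\mu\subset I$, and $\nu\in L^\infty([0,1];\R^l_+)$, satisfying the following conditions.
\begin{itemize}
\item[1.] Adjoint equation:
\[
-dp=\big[(D_xf^*-v^*\nabla^2\psi^*)^Tp-(D_xh^*)^T\nu\big]dt-\n\,d\mu .
\]
\item[2.] Maximum condition in $u$: for a.e.\ $t$, $u^*(t)$ maximizes $\ip{p(t)}{f(x^*(t),\cdot)}$ on $\Omega(x^*(t))$, and
$(D_uh^*)^T\nu=(D_uf^*)^Tp$, $\ \ip{\nu}{h^*}=0$.
\item[3.] Complementary slackness: $v^*q=0$ a.e.
\item[4.] Boundary conditions: $p(0)\in\bar N_{C_0}(x^*(0))$ and $-p(1)\in\bar\partial g(x^*(1))$.
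\end{itemize}
A costate may have the following further properties.
\begin{itemize}
\item[(M)] For a.e.\ $t$, the pair $(u^*(t),v^*(t))$ maximizes $\ip{p(t)}{f(x^*(t),u)-v\n(t)}$ over all $u\in\Omega(x^*(t))$ and $v\ge0$ with $v\psi(x^*(t))=0$.
\item[(D)] The measure $q(t-)\,d\mu(t)$ is nonnegative.
\item[(L)] $p(0)\in N_{C_0}(x^*(0))$ and $-p(1)\in\partial g(x^*(1))$.
\end{itemize}
\end{definition}

Property (M) says that $\dot x^*$ maximizes $\ip p\cdot$ over the whole unbounded velocity set $f(x^*,\Omega(x^*))-N_C(x^*)$. Given conditions 2 and 3, it is equivalent to $q\ge0$ a.e.\ on $I$.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[a)] Assume H1--H4, and let $(x^*,u^*,v^*)$ be a Pontryagin local minimizer for $(P)$. For any two of the properties {\rm(M), (D), (L)}, there is a costate that has both.
\item[b)] There are a problem $(P)$ satisfying H1--H4 and a global minimizer for which no costate has all three properties. In this problem $C$ is a half-space in $\R^6$, $f$ is $C^\infty$, $C_0$ is a square and $g$ is piecewise linear.
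\end{itemize}
\end{theorem}

If $g$ is $C^1$ or convex, and $C_0$ is convex or a $C^1$ submanifold, then (L) coincides with condition 4. In that case a) gives one costate with all three properties.

The pair (M), (D) is a special case of the next theorem, which allows a terminal constraint and gives signs at every contact time.

\begin{theorem}\label{thm:E}
Assume H1--H4. Let $(x^*,u^*,v^*)$ be a Pontryagin local minimizer for $(P)$ with the additional constraint $x(1)\in C_1$, where $C_1$ is closed. If $C_1\neq\R^n$, assume that the nearest point projections onto $C_0$ and $C_1$ are single-valued and continuous near $x^*(0)$ and $x^*(1)$, respectively (as for convex sets and $C^2$ submanifolds).

Then, for every closed set $E$ with $S\subset E\subset I$, there are $\lambda_0\ge0$ and $(p,\mu,\nu)$ as in Definition \ref{def:costate}, satisfying conditions 1--3 and {\rm(D)}, such that
\begin{gather}
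\lambda_0+|p(1)|>0,\qquad p(0)\in\bar N_{C_0}(x^*(0)),\qquad -p(1)\in\lambda_0\bar\partial g(x^*(1))+\bar N_{C_1}(x^*(1)),\label{eq:bc}\\
q(t-)\ge0\ \text{ on }E\cup S_\mu,\qquad S_{\mu^-}\subset E,\qquad q(t-)=0\ \text{ on }S\cup S_{\mu^-}.\label{eq:signs}
\end{gather}
If $C_1=\R^n$, one can take $\lambda_0=1$.
\end{theorem}

The choice $E=I$ gives (M). The choice $E=S$ gives $\mu\ge0$ outside $S$, which is the usual sign of a state constraint multiplier.

\begin{remark}\label{rem:ex}
In both examples below, $n=2$, $\psi=x_1$, $C_0=\{0\}$ and $\dot x_1=u-v$.
\begin{itemize}
\item Property (M) excludes processes that (D) and (L) accept. Let $\dot x_2=u$, $h=u^2-1$ and $g=x_1-x_2$. The cost equals $-\int_0^1v$, so the zero process is not a Pontryagin local minimizer. The costate $p=(-1,1)$, $\mu=0$, $\nu=0$ has (D) and (L), and satisfies the fixed-time conditions of \cite{CZ,BBR}. On the other hand, every costate has $p_2=1$, and condition 2 forces $q=-1$ a.e. Thus (M) rejects the process.
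\item The signs for $E=I$ and $E=S$ need not hold for one costate; in other words, strong stationarity can fail. Let $\dot x_2=x_1$, $h=u(u-1)$ and $g=x_2$. Every feasible trajectory is zero, so $u^*=v^*=0$ is optimal, with $S=\emptyset$. Here $dq=dt+d\mu$ and $q(1)=0$, so $\mu\ge0$ implies $q(t)\le t-1$.
\end{itemize}
In \cite[Theorem 3.2]{CKS}, dissipativity is written as $d\mu=q\,d\eta$ with a finite measure $\eta\ge0$. We keep only the sign, since this factorization can fail for every costate. Indeed, for the minimizer $u^*=v^*=1/2$ of the second example, $q$ vanishes on $(0,1)$ while $d\mu=-dt$ there.
\end{remark}

\section{The non-regular reformulation}\label{sec:NP}

Property (M) cannot be read off from the conditions with charges in \cite[Theorem 4.3]{CKS}. There, integrable multipliers $z_1,z_2,w$ are attached to the constraints $-v\le0$, $\psi\le0$, $v\psi=0$. The choice $w=-1$, $z_1=-\psi^*$, $z_2=v^*$, with all other multipliers zero, satisfies those conditions at every feasible process. This is the familiar abnormal multiplier of complementarity programs, cf.\ \cite{YZZ}.

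That theorem also assumes that the operator $\mathcal T:C\times L^\infty\times L^\infty\to C\times L^\infty$,
\[
\mathcal T(y,b,\kappa)=\Big(y-\int_0^{\cdot}(A_0y+D_uf^*b-\kappa\n)\,ds,\ \ v^*\ip{\n}{y}+\kappa\psi^*\Big),\qquad A_0=D_xf^*-v^*\nabla^2\psi^*,
\]
has closed image; here $C$ stands for $C([0,1];\R^n)$. Finding conditions for this is proposed in \cite{CKS} as future work. It turns out that the hypothesis excludes every process with a nonzero reaction.

\begin{proposition}\label{prop:closed}
Assume H1 and H2. The image of $\mathcal T$ is closed if and only if either $I=\emptyset$, or $I=[0,1]$ and $v^*=0$ a.e.
\end{proposition}

\begin{proof}
For fixed $(b,\kappa)$, the first component is a bijection in $y$. Thus $\mathcal T$ is onto if $I=\emptyset$, and its image is $C\times\{0\}$ in the second case.

Let $\emptyset\ne I\ne[0,1]$. Choose disjoint sets $Q_j$, of measure in $(0,4^{-j}]$, on which $0<|\psi^*|\le4^{-j}$. The elements $\mathcal T(0,0,\sum_{j\le k}2^j1_{Q_j})$ converge as $k\to\infty$. Since $v^*=0$ on $Q_j$, a preimage of the limit would have $\kappa=2^j$ on every $Q_j$, which is impossible.

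Let $I=[0,1]$ and $v^*\neq0$. Given a Lipschitz $\varphi$ with $\varphi(0)=0$, solve $\dot y=A_0y-\kappa\n$, $y(0)=0$, with $\kappa=(\ip{\dot\n}{y}+\ip{\n}{A_0y}-\dot\varphi)/|\n|^2$. Then $\ip\n y=\varphi$ and $\mathcal T(y,0,\kappa)=(0,v^*\varphi)$. Hence the closure of the image contains $(0,v^*\sqrt{(t-t_0)^+})$, where $t_0\in(0,1)$ is a density point of $\{v^*>0\}$. A preimage would have $y$ Lipschitz and $\ip\n y=\sqrt{(t-t_0)^+}$ a.e.\ on $\{v^*>0\}$, which is impossible.
\end{proof}

\begin{remark}
The weak minimizers of \cite{CKS} are defined through $L^\infty$ neighborhoods of $(u,v)$. Theorem \ref{thm:main} does not extend to them, because such neighborhoods can freeze impact times. Take $\psi=x_1$, $\dot x_1=1-v$, $\dot x_2=x_1$, $C_0=[-1,0]\times\{0\}$ and $g=x_2$. The trajectory with $x_1(0)=-1/2$ is isolated in this topology. Its costates have $q(\frac12-)=\frac12$ and $q(\frac12)=0$, which violates (D).
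\end{remark}

\section{Proofs of Theorem \ref{thm:main} a) and Theorem \ref{thm:E}}\label{sec:proof}

Steps 1--4 linearize and discretize the dynamics. Steps 5--7 treat the three pairs of properties. Besides the sum and chain rules for limiting subgradients \cite{Mor}, we use the following known facts.
\begin{itemize}
\item \emph{Well-posedness} \cite{ET}. If $F(t,x)$ is bounded, measurable in $t$ and uniformly Lipschitz in $x$, then $\dot x\in F(t,x)-N_C(x)$ has a unique solution for each $x(0)\in C$, and $|\dot x-F|\le|F|$. For two such drifts, prox-regularity and Gronwall's lemma give
\begin{equation}\label{eq:wp}
\|x_1-x_2\|_C\le K\Big(|x_1(0)-x_2(0)|+\int_0^1|F_1(t,x_2)-F_2(t,x_2)|\,dt\Big).
\end{equation}
\item \emph{Poincar\'e--Miranda theorem}. A continuous map $G:[-1,1]^d\to\R^d$ has a zero if $\pm G_i\ge0$ on the face $\theta_i=\pm1$, for every $i$.
\item \emph{Convex alternative} \cite{FGH}. If finitely many real convex functions on a convex set are never all negative, then some nontrivial nonnegative combination of them is nonnegative on that set.
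\item \emph{Minimax theorem} \cite{Fan}. Let $\Lambda(\omega,\gamma)$ be affine in $\omega$ on a convex set, and affine and continuous in $\gamma$ on a compact convex set. If $\max_\gamma\Lambda(\omega,\gamma)\ge0$ for every $\omega$, then $\Lambda(\cdot,\gamma)\ge0$ for one $\gamma$.
\end{itemize}

\subsection*{1) Removing the mixed constraints}

Let $\mathcal U$ be the set of bounded measurable $u$ with $u(t)\in\Omega(x^*(t))$ a.e. Each $u\in\mathcal U$ extends to a feedback $\hat u(t,x)$ on a tube around $x^*$, such that
\[
\hat u(t,x^*(t))=u(t),\qquad h(x,\hat u(t,x))\le0,\qquad h^j(x,\hat u(t,x))=0\ \text{ if }h^j(x^*(t),u(t))=0 .
\]
It is measurable in $t$, and $D_x\hat u$ is bounded and continuous in $x$, uniformly in $t$.

To see this, take any point of the compact set $\{(x',u'):x'\in x^*([0,1]),\ |u'|\le\|u\|_{L^\infty},\ h(x',u')\le0\}$. Near it, H3 and the implicit function theorem give a $C^1$ map $U(x;x',u')$ with $U(x';x',u')=u'$ and $h^j(x,U)=h^j(x',u')$ for the indices active at that point. The other components of $h$ stay negative. Take a finite subcover, and put $\hat u(t,x)=U(x;x^*(t),u(t))$ with a measurable choice of $U$.

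Set $F_u(t,x)=f(x,\hat u(t,x))$, extended outside the tube by projecting $x$ onto it. Define
\[
A(t)=D_xF_{u^*}(t,x^*(t))-v^*(t)\nabla^2\psi^*(t),\qquad b_u=f(x^*,u)-f^*,\qquad \mathcal B=\operatorname{co}\{b_u:u\in\mathcal U\}.
\]
To obtain conditions 1 and 2, it suffices to prove
\begin{equation}\label{eq:red}
dp=-A^Tp\,dt+\n\,d\mu,\qquad \int_0^1\ip pb\,dt\le0\quad\text{for all }b\in\mathcal B .
\end{equation}
Indeed, measurable selection turns the inequality into the pointwise maximum condition. By H3 this maximum has a unique Kuhn--Tucker multiplier $\nu(t)$, which is measurable and, by compactness, satisfies $|\nu|\le K|p|$. Differentiating the active constraints gives $\nu^T(D_xh^*+D_uh^*D_x\hat u)=0$ for the feedback of $u^*$. Therefore $A^Tp$ equals the bracket in condition 1.

\subsection*{2) Variations of the trajectory}

Put $L^*(t)=\int_0^tv^*$ and $\tau(t)=\min\{s:L^*(s)=L^*(t)\}$. If $L^*(t)>0$, then $\tau(t)\in S$. For continuous $w$, define
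\[
\M w(t)=\begin{cases}\max\{w(s):s\in I\cap[\tau(t),t]\},&L^*(t)>0,\\ \max\big(\{0\}\cup\{w(s):s\in I\cap[0,t]\}\big),&L^*(t)=0.\end{cases}
\]
This is the known form of the directional derivative of the scalar reflection map, cf.\ \cite{MM,BK}. We have
\begin{equation}\label{eq:lip}
|\M w(t)-\M\tilde w(t)|\le\max_{I\cap[0,t]}|w-\tilde w|,
\end{equation}
where a maximum of absolute values over the empty set is $0$.

The function $\M w$ is left continuous outside a countable set. Indeed, it is nondecreasing on each of the countably many maximal intervals where $L^*$ is constant. At any other $t>0$ we have $\tau(t)=t$, and $\tau(t')\to t$ as $t'\uparrow t$.

Fix a compact neighborhood $O$ of $I$ in $[0,1]$ on which $\n\ne0$, and a Lipschitz function $c$ equal to $\n/|\n|^2$ on $O$. For $(y_0,b)\in\R^n\times L^\infty$, consider
\begin{equation}\label{eq:lin}
\dot z=A(z-\ell\n)+\ell\dot\n+b,\quad z(0)=y_0,\qquad \ell=\M\ip cz .
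\end{equation}
By \eqref{eq:lip} and Picard iteration, this system has a unique solution. The map
\[
Y(y_0,b)=z(1)-\ell(1)\n(1)
\]
is Lipschitz and positively homogeneous. If $(\tilde z,\tilde\ell)$ solves the same initial value problem, but with $\tilde\ell=\M\ip c{\tilde z}+\varrho$, then Gronwall's lemma gives
\begin{equation}\label{eq:stab}
|\tilde z(1)-\tilde\ell(1)\n(1)-Y(y_0,b)|\le K\big(\|\varrho\|_{L^1}+|\varrho(1)|\big).
\end{equation}

\begin{lemma}\label{lem:var}
Let $u^1,\dots,u^k\in\mathcal U$, $\Delta=\{\alpha\in\R^k_+:\sum\alpha_i\le1\}$ and $b^\alpha=\sum\alpha_ib_{u^i}$. For small $\e>0$, $\alpha\in\Delta$ and $a\in C$ with $|a-x^*(0)|\le2\e$, there is a solution $(x,u,v)$ of \eqref{eq:comp} with $x(0)=a$ and $h(x,u)\le0$. The controls are uniformly bounded, and $x(1)$ is continuous in $(a,\alpha)$. As $\e\to0$, uniformly in $(a,\alpha)$,
\[
\|x-x^*\|_C+\|(u,v)-(u^*,v^*)\|_{L^1}\to0,\qquad
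\frac{x(1)-x^*(1)}{\e}-Y\Big(\frac{a-x^*(0)}{\e},b^\alpha\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into equal intervals. In each of them, reserve consecutive subintervals of relative lengths $\e\alpha_1,\dots,\e\alpha_k$, and let $Q_i$ be the union of the $i$-th ones. Approximating $b_{u^i}$ in $L^1$ by continuous functions, we can take the number of intervals, depending on $\e$, so large that
\[
\Big|\int_0^t(1_{Q_i}-\e\alpha_i)\,b_{u^i}\,ds\Big|\le\e^2\qquad\text{for all }t,\alpha,i .
\]
Let $F=F_{u^i}$ on $Q_i$ and $F=F_{u^*}$ elsewhere. Let $x$ be the sweeping trajectory with drift $F$ and $x(0)=a$. By \eqref{eq:wp}, it is continuous in $(a,\alpha)$ and $\|x-x^*\|_C\le K\e$. The feedbacks therefore define admissible, uniformly bounded controls with $u\to u^*$ in $L^1$. The reactions are uniformly bounded by \eqref{eq:v}.

Put $y=(x-x^*)/\e$, $\ell(t)=\e^{-1}\int_0^t(v-v^*)$ and $z=y+\ell\n$. Then
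$\e\dot z=F(t,x)-f^*-v(\nabla\psi(x)-\n)+\e\ell\dot\n$. Since $y$ is bounded, we obtain, uniformly,
\begin{equation}\label{eq:zeps}
z(t)=y(0)+\int_0^t\big(Ay+\ell\dot\n+b^\alpha\big)\,ds-\int_0^t(v-v^*)\nabla^2\psi^*y\,ds+o(1).
\end{equation}
The contact set $I_\e$ of $x$ lies in any given neighborhood of $I$ for small $\e$. By the mean value theorem, $\psi(x)-\psi^*=\e\ip{\tilde\n}{z-\ell\n}$, where $\tilde\n\to\n$ uniformly. With $w_\e=\ip{\tilde\n}{z}/\ip{\tilde\n}{\n}$ on $O$, this gives
\[
\ell\ge w_\e\ \text{ on }I,\qquad \ell\le w_\e\ \text{ on }I_\e .
\]
Moreover $\ell(0)=0$, $\dot\ell\ge0$ a.e.\ outside $I$, and $\dot\ell\le0$ a.e.\ outside $I_\e$. Looking at the last points of $I$ and of $I_\e$ before $t$, we get $|\ell(t)|\le K\max_{[0,t]}|z|$. By \eqref{eq:zeps} and Gronwall's lemma, $z$ and $\ell$ are uniformly bounded.

On $I$, formula \eqref{eq:v} gives $v\le\ip{\nabla\psi(x)}{f(x,u)}^+/|\nabla\psi(x)|^2$, and the right side tends to $v^*$ in $L^1(I)$. The measure of $I_\e\setminus I$ tends to $0$. Hence $(v-v^*)^+\to0$ in $L^1$. Since $\int_0^1(v-v^*)=\e\ell(1)\to0$, we conclude that $v\to v^*$ in $L^1$. Thus the last integral in \eqref{eq:zeps} is $o(1)$.

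Now take any sequence of parameters with $\e\to0$. Along a subsequence, $y(0)$ and $\alpha$ converge, and $z$ converges uniformly to some $\bar z$. Then $w_\e\to w:=\ip c{\bar z}$ uniformly on $O$. We claim that $\ell(t)\to\M w(t)$ for every $t$.

The function $\ell$ is nondecreasing on $[\tau(t),t]$, which gives $\liminf\ell(t)\ge\M w(t)$. If $I_\e\cap[0,t]=\emptyset$ along a subsequence, then $\ell(t)=-L^*(t)/\e$, and boundedness forces $L^*(t)=0$ and $\ell(t)=0\le\M w(t)$. Otherwise, let $s_\e=\max(I_\e\cap[0,t])$. Then
\[
\ell(t)=\ell(s_\e)-\e^{-1}\big(L^*(t)-L^*(s_\e)\big)\le w_\e(s_\e).
\]
Since $\ell$ is bounded, $L^*(s_\e)\to L^*(t)$. Every limit point of $s_\e$ therefore lies in $I\cap[\tau(t),t]$, and the claim follows.

By dominated convergence, $(\bar z,\M w)$ solves \eqref{eq:lin} with the limit data. Hence $y(1)$ converges to the corresponding value of $Y$. As the sequence was arbitrary and $Y$ is continuous, the convergence is uniform.
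\end{proof}

\subsection*{3) Discretizing the linearized reaction}

Let $t_j=j/N$. Let $J$ be the set of $j\in\{1,\dots,N\}$ for which $[t_{j-1},t_j]$ meets $I$. Put
\[
J_+=\{j:L^*(t_{j-1})<L^*(t_j)\}\subset J,\qquad J_0=J\setminus J_+ .
\]
We take $N$ so large that $t_j\in O$ for $j\in J$. For $\kappa\in\R^J$, let $y$ be the right continuous solution of
\begin{equation}\label{eq:imp}
\dot y=Ay+b,\qquad y(0)=y_0,\qquad y(t_j)=y(t_j-)-\kappa_j\n(t_j)\quad(j\in J),
\end{equation}
and put $\sigma_j=-\ip{c(t_j)}{y(t_j)}$. Both $y$ and $\sigma_j$ are linear in $(y_0,b,\kappa)$. Consider the conditions
\begin{equation}\label{eq:dc}
\sigma_j=0\quad(j\in J_+),\qquad \min(\sigma_j,\kappa_j)=0\quad(j\in J_0).
\end{equation}
They say that $\kappa_j$ equals $\ip{c(t_j)}{y(t_j-)}$ for $j\in J_+$, and the positive part of this number for $j\in J_0$. So they determine $\kappa$. We denote the resulting value $y(1)$ by $Y_N(y_0,b)$; it is continuous in $(y_0,b)$.

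\begin{lemma}\label{lem:disc}
$Y_N\to Y$ uniformly on bounded subsets of $\R^n\times L^\infty$.
\end{lemma}

\begin{proof}
Put $\ell(t)=\sum_{t_j\le t}\kappa_j$ and $z=y+\ell\n$. Then \eqref{eq:imp}--\eqref{eq:dc} is system \eqref{eq:lin} with $\M$ replaced by the following operator $\M_N$. The function $\M_Nw$ is the right continuous step function with values $\ell_j$ at $t_j$, where $\ell_0=0$ and
\[
\ell_j=\ell_{j-1}\ \ (j\notin J),\qquad \ell_j=w(t_j)\ \ (j\in J_+),\qquad \ell_j=\max(\ell_{j-1},w(t_j))\ \ (j\in J_0).
\]
The numbers $\M w(t_j)$, $j\ge1$, obey the same recursion started from $0$, with $w(t_j)$ replaced by a value of $w$ on $[t_{j-1},t_j]$. By induction, $|\ell_j-\M w(t_j)|$ is at most the modulus of continuity of $w$ at $1/N$. By left continuity, $\M_Nw\to\M w$ a.e., and also at $t=1$.

Both operators are causal and $1$-Lipschitz for the supremum norm. Hence the convergence in $L^1$ and at $t=1$ is uniform for $w$ in a compact set. For bounded data, the functions $\ip cz$ from \eqref{eq:lin} are bounded and equi-Lipschitz. It remains to apply \eqref{eq:stab}, which holds for $\M_N$ and $Y_N$ with $K$ independent of $N$, to the solution of \eqref{eq:lin}.
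\end{proof}

\subsection*{4) Discrete adjoint arcs and their limits}

A \emph{discrete adjoint arc} is a right continuous $p$ with $\dot p=-A^Tp$ between the nodes and jumps $p(t_j)-p(t_j-)=\mu_j\n(t_j)$, $j\in J$. For every solution of \eqref{eq:imp}, the product rule gives
\begin{equation}\label{eq:dual}
\ip{p(1)}{y(1)}=\ip{p(0)}{y_0}+\int_0^1\ip pb\,dt-\sum_{j\in J}\big(\mu_j|\n(t_j)|^2\sigma_j+q(t_j-)\kappa_j\big).
\end{equation}
We call $p$ \emph{dissipative} if $q(t_j-)$ lies between $0$ and $q(t_j)$ for $j\in J$, and $q(t_j-)=0$ for $j\in J_+$. In that case $|p(t_j-)|\le|p(t_j)|$, so
\begin{equation}\label{eq:pb}
\sup_{[0,1]}|p|\le K|p(1)| .
\end{equation}

\begin{lemma}\label{lem:lim}
Let $p_N$ be dissipative discrete adjoint arcs, along a sequence $N\to\infty$, with $p_N(1)$ bounded. Along a subsequence, the measures $\sum\mu_j\delta_{t_j}$ converge weakly$^*$ to some $\mu$ with $S_\mu\subset I$. The arcs $p_N$ converge boundedly, a.e.\ and at $t=0,1$, to a solution $p$ of the equation in \eqref{eq:red}.

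If $q(t_0-)\ne0$, then $t_0$ has a neighborhood on which $q_N(t-)q(t_0-)>0$ for all large $N$. On this neighborhood $v^*=0$ a.e.\ and $q(t_0-)\,\mu\ge0$. In particular, condition 3 and {\rm(D)} hold.
\end{lemma}

\begin{proof}
By \eqref{eq:pb}, $q_N$ is bounded and $|\dot q_N|\le K$ between the nodes. At the nodes, $|q_N(t_j)|-|q_N(t_j-)|=|\mu_j||\n(t_j)|^2$. Summing, we see that $\sum|\mu_j|$ is bounded. The convergence statements follow from Helly's theorem.

Suppose $q(t_0-)=3\delta>0$; the negative case is symmetric. Choose a point $s$ of convergence with $q(s)>2\delta$ and $0<t_0-s<\delta/K$. If $t_0=0$, take $s=0$. The functions $q_N^+(t)+Kt$ are nondecreasing, so $q_N\ge\delta$ on $[s,s+\delta/K]\cap[0,1]$ for large $N$. The nodes in $(s,s+\delta/K)$ then have $\mu_j\ge0$ and $j\notin J_+$. Passing to the limit gives the assertions.
\end{proof}

\subsection*{5) The pair (M), (D): proof of Theorem \ref{thm:E}}

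Let $T_0$, $T_1$ be the Clarke tangent cones to $C_0$, $C_1$ at $x^*(0)$, $x^*(1)$. Let $\Pi_0$, $\Pi_1$ be nearest point maps onto these sets. Then $\Pi_i(x^*(i)+\e\xi)=x^*(i)+\e\xi+o(\e)$, uniformly for $\xi$ in bounded subsets of $T_i$. Let $g^\circ$ be the support function of $\bar\partial g(x^*(1))$.

Fix $R>\|u^*\|_{L^\infty}$, and put $\delta=1/R$ and $\mathcal B_R=\operatorname{co}\{b_u:u\in\mathcal U,\ \|u\|_{L^\infty}\le R\}$. By Lemma \ref{lem:disc}, choose $N\ge R$ with $|Y_N-Y|\le\delta/2$ on $\B\times\mathcal B_R$. Let $J_E$ be the set of $j$ for which $[t_{j-1},t_j]$ meets $E$, so that $J_+\subset J_E\subset J$. We work on the convex set
\[
W=(T_0\cap\B)\times\mathcal B_R\times\R^J\times T_1\ \ni\ (y_0,b,\kappa,\xi),
\]
with $y$ and $\sigma_j$ given by \eqref{eq:imp}. To each vertex $(s,s')$ of the cube $[-1,1]^J\times[-1,1]^n$ we attach a system of strict convex inequalities:
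\begin{equation}\label{eq:sys}
\begin{aligned}
&s_j\sigma_j>0 &&\text{if } j\in J_+,\\
&\sigma_j>0\ \text{ and }\ \kappa_j>0 &&\text{if } j\in J_0,\ s_j=1,\\
&\sigma_j<0 &&\text{if } j\in J_0\cap J_E,\ s_j=-1,\\
&\kappa_j<0 &&\text{if } j\in J_0\setminus J_E,\ s_j=-1,\\
&s'_i\,(y(1)-\xi)_i>\delta &&\text{for } i=1,\dots,n,\\
&g^\circ(y(1))<-K_g\delta .
\end{aligned}
\end{equation}

\emph{At least one of these systems has no solution in $W$.} Suppose otherwise. Choose a solution at each vertex, and interpolate by the map of the cube into $W$ that is affine in each coordinate of $\theta$. On each face, its values are convex combinations of the values at the vertices of that face. The last inequality of \eqref{eq:sys} then holds on the whole cube. The function $G_j$, equal to $\sigma_j$ for $j\in J_+$ and to $\min(\sigma_j,\kappa_j)$ for $j\in J_0$, has the sign $\pm$ on the face $\theta_j=\pm1$.

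Only finitely many controls are involved, so $b=b^{\alpha(\theta)}$ with $\alpha$ continuous and $\Delta$-valued. Let $x_\theta$ be the trajectory of Lemma \ref{lem:var} for $\alpha(\theta)$ and $a=\Pi_0(x^*(0)+\e y_0)$. If $C_1=\R^n$, put $G'=y(1)-\xi$. Otherwise, put
\[
G'=\e^{-1}\big[x_\theta(1)-\Pi_1(x^*(1)+\e\xi)\big]+y(1)-Y_N(y_0,b).
\]
For small $\e$, the map $G'$ is continuous and $|G'-(y(1)-\xi)|\le\delta$. By the Poincar\'e--Miranda theorem, $(G,G')$ vanishes at some $\theta$. There \eqref{eq:dc} holds, so $y(1)=Y_N(y_0,b)$, and hence $x_\theta(1)\in C_1$. The process is therefore feasible, and
\[
g(x_\theta(1))-g(x^*(1))\le\e\big(g^\circ(y(1))+K_g\delta/2+o(1)\big)<0
\]
for small $\e$, the term $o(1)$ being uniform in $\theta$. This contradicts local minimality.

\emph{Multipliers.} Apply the convex alternative to an inconsistent system, and then the minimax theorem on $\bar\partial g(x^*(1))$. We obtain $\gamma\in\bar\partial g(x^*(1))$ and a nonzero collection $(\lambda_0,\zeta,\beta,\beta')$, with $\lambda_0\ge0$, such that on $W$
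\begin{equation}\label{eq:sep}
\lambda_0\ip\gamma{y(1)}+\ip\zeta{y(1)-\xi}-\sum_{j\in J}(\beta_j\sigma_j+\beta'_j\kappa_j)\ge-\delta(K_g\lambda_0+|\zeta|_1).
\end{equation}
Here $|\zeta|_1=\sum|\zeta_i|$. We have $\beta'_j=0$ for $j\in J_+$, and each $j\in J$ satisfies one of
\begin{equation}\label{eq:pat}
\beta_j\ge0,\ \beta'_j\ge0;\qquad\quad \beta_j\le0=\beta'_j,\ \ j\in J_E;\qquad\quad \beta'_j\le0=\beta_j,\ \ j\notin J_E .
\end{equation}
Let $p_N$ be the discrete adjoint arc with $p_N(1)=-\lambda_0\gamma-\zeta$ and $\mu_j=\beta_j/|\n(t_j)|^2$. By \eqref{eq:dual}, inequality \eqref{eq:sep} becomes
\[
\ip{p_N(0)}{y_0}+\int_0^1\ip{p_N}{b}\,dt+\ip\zeta\xi+\sum_{j\in J}\big(\beta'_j-q_N(t_j-)\big)\kappa_j\le\delta(K_g\lambda_0+|\zeta|_1).
\]
Since $\kappa$ is free, $q_N(t_j-)=\beta'_j$ and $q_N(t_j)=\beta'_j+\beta_j$. By \eqref{eq:pat}, $p_N$ is dissipative. Since $T_1$ is a cone, $\zeta\in\bar N_{C_1}(x^*(1))$. If $(\lambda_0,\zeta)=0$, then $p_N=0$ by \eqref{eq:pb}, and all the multipliers vanish. So we may normalize $\lambda_0+|\zeta|_1=1$.

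\emph{Passing to the limit.} Let $R\to\infty$, and apply Lemma \ref{lem:lim} along a subsequence on which $\lambda_0$, $\gamma$ and $\zeta$ converge. We obtain \eqref{eq:red}, \eqref{eq:bc}, condition 3 and (D). If $C_1=\R^n$, then $\zeta=0$ and $\lambda_0=1$.

The negative masses $\mu_j$ lie within $1/N$ of $E$, so $S_{\mu^-}\subset E$. If $q(t_0-)>0$, then $t_0\notin S\cup S_{\mu^-}$ by Lemma \ref{lem:lim}. If $q(t_0-)<0$, then for large $N$ all $j\in J$ with $t_j$ in a fixed neighborhood of $t_0$ have $\beta'_j<0$. By \eqref{eq:pat}, they have $\mu_j=0$ and $j\notin J_E$, so $t_0\notin E\cup S_\mu$. This proves \eqref{eq:signs}, and with it Theorem \ref{thm:E}. The case $E=I$, $C_1=\R^n$ gives a costate with (M) and (D).

\subsection*{6) The pair (M), (L)}

From now on the right endpoint is free. Consider the convex cone of triples $(y_0,b,\kappa)$ with $y_0\in\R^n$, $b\in\R_+\mathcal B$ and $\kappa\in L^\infty$, where $\kappa=0$ outside $I$ and $\kappa\ge0$ a.e.\ on $\{v^*=0\}$. Let $y$ solve $\dot y=Ay+b-\kappa\n$, $y(0)=y_0$.

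The function $\ell(t)=\int_0^t\kappa$ is nondecreasing on each $[\tau(t),t]$ and locally constant outside $I$. Hence $\ell=\M\ell$. The function $z=y+\ell\n$ solves the differential equation in \eqref{eq:lin}, and $\ip cz-\ell=\ip cy$ on $I$. By \eqref{eq:lip} and \eqref{eq:stab}, there is $K_1$ such that
\begin{equation}\label{eq:eb}
|y(1)-Y(y_0,b)|\le K_1\max_I|\ip\n y| .
\end{equation}
Define a finite sublinear function on $\R^n\times\R^n$ by
\[
\Phi(y_0,\xi)=K_g\inf_{b,\kappa}\Big\{|y(1)-\xi|+K_1\max_I|\ip\n y|\Big\}.
\]
We claim that, for $x^*(0)+y_0\in C_0$,
\begin{equation}\label{eq:fre}
g(x^*(1)+\xi)-g(x^*(1))+\Phi(y_0,\xi)\ge-o(|y_0|+|\xi|).
\end{equation}
It suffices to consider sequences $(y_0^k,\xi^k)$ with $\e_k=|y_0^k|+|\xi^k|\to0$ and $(y_0^k,\xi^k)/\e_k\to(\bar y_0,\bar\xi)$. Fix $b\in\R_+\mathcal B$, and apply Lemma \ref{lem:var} with $\e$ a large fixed multiple of $\e_k$. By homogeneity of $Y$, we get feasible processes that start at $x^*(0)+y_0^k$ and end at $x^*(1)+\e_kY(\bar y_0,b)+o(\e_k)$. Minimality gives
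\[
\liminf_k\e_k^{-1}\big[g(x^*(1)+\xi^k)-g(x^*(1))\big]\ge-K_g|\bar\xi-Y(\bar y_0,b)| .
\]
By \eqref{eq:eb}, the supremum of the right side over $b$ is at least $-\Phi(\bar y_0,\bar\xi)$. This proves \eqref{eq:fre}.

Thus $0$ is a Fr\'echet subgradient at the origin of the left side of \eqref{eq:fre} plus the indicator function of the constraint on $y_0$. The sum rule gives $\pi\in N_{C_0}(x^*(0))$ and $\gamma\in\partial g(x^*(1))$ with $-(\pi,\gamma)\in\partial\Phi(0,0)$. Taking $\xi=y(1)$, we obtain for all triples in the cone
\[
\ip\pi{y_0}+\ip\gamma{y(1)}+K_gK_1\max_I|\ip\n y|\ge0 .
\]
Apply the minimax theorem on the weakly$^*$ compact ball of radius $K_gK_1$ in the space of measures on $I$. It allows us to replace the last term by $\int\ip\n y\,d\mu$, for one measure $\mu$. Let $p$ solve the equation in \eqref{eq:red} with $p(1)=-\gamma$. Integration by parts yields
\[
\ip{\pi-p(0)}{y_0}-\int_0^1\ip pb\,dt+\int_0^1q\kappa\,dt\ge0 .
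\]
Hence $p(0)=\pi$, \eqref{eq:red} holds, $q\ge0$ a.e.\ on $I$, and $q=0$ a.e.\ on $\{v^*>0\}$. This gives a costate with (M) and (L).

\subsection*{7) The pair (D), (L)}

This is the pair known from penalization. We include a proof so as to have it under our hypotheses and in our form.

Choose $u^1,u^2,\dots\in\mathcal U$ such that the $b_{u^i}$ are $L^1$-dense in $\{b_u:u\in\mathcal U\}$. Fix $k$, and take $\delta>0$ with $3K_g\delta<k^{-2}$. In the definition of $Y_N$, replace the positive part by a $C^1$ function $\varphi$ with $0\le\varphi'\le1$. This defines a $C^1$ map $\tilde Y(y_0,\alpha)$. If $N\ge k$ is large and $\varphi$ is uniformly close to the positive part, then $|\tilde Y(y_0,\alpha)-Y(y_0,b^\alpha)|\le\delta$ on $\B\times\Delta$. Put
\[
\Gamma(y_0,\alpha)=\e^{-1}\big[g(x^*(1)+\e\tilde Y(y_0,\alpha))-g(x^*(1))\big].
\]
We have $\Gamma(0,0)\le K_g\delta$. For small $\e$, Lemma \ref{lem:var} and minimality give $\Gamma\ge-2K_g\delta$ on the compact set of $(y_0,\alpha)\in\B\times\Delta$ with $x^*(0)+\e y_0\in C_0$. A minimizer of $\Gamma+|y_0|^2+|\alpha|^2$ on this set therefore satisfies $|y_0|^2+|\alpha|^2<k^{-2}$. In particular, $|y_0|<1$ and $\sum\alpha_i<1$.

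At this minimizer, the sum and chain rules give $\gamma\in\partial g(x^*(1)+\e\tilde Y)$ and $\pi\in N_{C_0}(x^*(0)+\e y_0)$ with
\[
(D_{y_0}\tilde Y)^T\gamma+2y_0+\pi=0,\qquad \ip\gamma{\partial_{\alpha_i}\tilde Y}+2\alpha_i\ge0\quad(i\le k).
\]
The transposed derivative of the jump map at $t_j$ is $p\mapsto p-\varphi'\ip p{\n(t_j)}c(t_j)$, with $\varphi'$ replaced by $1$ for $j\in J_+$. Propagating $-\gamma$ backward thus gives a dissipative discrete adjoint arc with
\[
p_N(1)=-\gamma,\qquad |p_N(0)-\pi|\le2/k,\qquad \int_0^1\ip{p_N}{b_{u^i}}\,dt\le2/k\quad(i\le k).
\]
Let $k\to\infty$, with $\e(1+\max_{\B\times\Delta}|\tilde Y|)\to0$. Lemma \ref{lem:lim} and the closedness of the graphs of $\partial g$ and $N_{C_0}$ give \eqref{eq:red}, condition 3, (D) and (L). This completes the proof of Theorem \ref{thm:main} a). \qed

\section{Proof of Theorem \ref{thm:main} b)}\label{sec:cex}

\subsection*{1) The problem}

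Let $\chi_1,\chi_0,\chi_2\ge0$ be smooth functions of integral $1$, positive exactly on $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. The state is $x=(x_1,x_2,s_1,r_1,s_2,r_2)$. We take $\psi=x_1$, $h\equiv-1$, and dynamics independent of $u$:
\[
\dot x_1=\chi_0(x_2)+\sum_{i=1}^2(r_i-s_i)\chi_i(x_2)-v,\qquad \dot x_2=1,\qquad \dot s_i=\dot r_i=-2\chi_i(x_2)x_1 .
\]
The set $C_0$ is given by $x_1=x_2=s_1=s_2=0$ and $|r_1|,|r_2|\le1$.

Put $a_i=r_i(0)$, so that $r_i-s_i\equiv a_i$. On the support of $\chi_i$, $i=1,2$, we have $x_1(t)=-a_i^-\int_0^t\chi_i$; in between, the drift $\chi_0$ brings $x_1$ back to $0$. Consequently,
\[
s_i(1)=a_i^-,\qquad r_i(1)=a_i^+ .
\]
For a pair $(s,r)$, write $d=s-r$ and $e=\min(s,r)$. Define
\begin{gather*}
\phi(s,r,\rho)=\min\big\{\max(d+4\rho,\ 2d+3e),\ e+12\rho\big\},\\
g(x)=-\phi(s_1,r_1,\rho)-\phi(s_2,r_2,\rho),\qquad \rho=\max(|e_1|,|e_2|).
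\end{gather*}
At every feasible endpoint $e_1=e_2=\rho=0$, so $g\ge0$. The process with $a_1=a_2=0$ has cost $0$ and is a global minimizer. Along it, $I=[0,1]$ and $v^*=\chi_0$.

The feasible trajectories stay in a bounded set. By changing $f$ and $\psi$ far from this set and translating the origin, one can also meet the boundedness and coercivity assumptions of \cite{CKS}.

\subsection*{2) What (M) and (D) require}

Take a costate with (M) and (D). Since $g$ does not depend on $x_1,x_2$, we can write
\[
-p(1)=(0,0,\gamma_1,\gamma'_1,\gamma_2,\gamma'_2).
\]
We show that
\begin{equation}\label{eq:need}
\text{for both }i:\qquad \gamma'_i\ge0,\quad\text{and}\quad \gamma_i\ge0\ \text{ if }\gamma'_i>0 .
\end{equation}
The adjoint equation gives $\dot p_{s_i}=\chi_iq=-\dot p_{r_i}$, and condition 4 gives $p_{r_i}(0)=0$. Hence
\[
\gamma'_i=\int_0^1\chi_iq\,dt,\qquad dq=-2\sum_{i=1}^2(\gamma_i+\gamma'_i)\chi_i\,dt+d\mu .
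\]
By (M), $\gamma'_i\ge0$.

Let $\bar t$ be the right end of the support of $\chi_i$. Then $q(\bar t)=0$: for $i=1$ by condition 3 and right continuity, and for $i=2$ by the boundary condition. By (D), $q(t'-)>0$ implies $q(t')\ge q(t'-)>0$. In particular, $q(\bar t-)\le0$.

Take $t$ with $\chi_i(t)>0$ and $q(t)>0$. By the implication just noted and right continuity, there is a first $t'\in(t,\bar t\,]$ with $q(t'-)\le0$. By (D), $\mu\ge0$ on $(t,t')$. Integrating $dq$ over this interval gives
\[
q(t)\le2(\gamma_i+\gamma'_i)^+\int_t^1\chi_i .
\]
This inequality is trivial where $q(t)\le0$. Multiplying by $\chi_i(t)$ and integrating, we get $\gamma'_i\le(\gamma_i+\gamma'_i)^+$. This proves \eqref{eq:need}.

\subsection*{3) What (L) allows}

We show that every Fr\'echet subgradient $(0,0,\gamma_1,\gamma_1',\gamma_2,\gamma_2')$ of $g$, at any point, satisfies
\begin{equation}\label{eq:have}
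\text{for some }i:\qquad \gamma'_i\le-1,\quad\text{or}\quad \big(\gamma'_i\ge1\ \text{ and }\ \gamma_i\le-1\big).
\end{equation}
Choose $i$ with $|e_i|\le|e_{3-i}|$, and move only the pair $(s_i,r_i)$. Such a move cannot decrease $\rho$, and $\phi$ is nondecreasing in $\rho$. So $-g$ increases at least as much as its $i$-th term, and at least as much as that term with $\rho$ held fixed. We drop the index $i$, and recall that $|e|\le\rho$.

\emph{Case $d+3e<4\rho$.} Here $2d+3e<d+4\rho<8\rho-3e\le e+12\rho$, so $\phi=s-r+4\rho$ near the point. Thus $g$ decreases at rate at least $1$ in the directions $(1,0)$ and $(0,-1)$. Hence $\gamma\le-1$ and $\gamma'\ge1$.

\emph{Case $d+3e\ge4\rho$ and $d>0$.} Near the point $e=r$, so $\phi\ge\min(2s+r,\ r+12\rho)$, with equality at the point. Thus $g$ decreases at rate at least $1$ in the direction $(0,1)$. Hence $\gamma'\le-1$.

\emph{Case $d+3e\ge4\rho$ and $d\le0$.} Since $d\ge4\rho-3e\ge\rho$, we have $\rho=s=r=0$. For $t>0$, the moves to $(0,-t)$ and to $(t,t)$ both make $\rho=t$. We compute $\phi(0,-t,t)=5t$ and $\phi(t,t,t)=4t$. Hence $\gamma'\ge5$ and $\gamma+\gamma'\le-4$.

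This proves \eqref{eq:have}. The condition is closed, so it holds for every element of $\partial g(x^*(1))$. It contradicts \eqref{eq:need}. Therefore no costate has (M), (D) and (L). \qed

\section{Conclusion}

For a smooth sweeping set and regular mixed constraints, treating the reaction as a control requires no charges, and the maximum condition extends to the reaction. This condition can be combined with the dissipativity of the measure multiplier, or with the limiting boundary conditions. For nonsmooth costs it cannot always be combined with both, so the three resulting maximum principles do not merge into one.

Our argument uses the scalar form of the reflection, and we have not treated sweeping sets with corners or non-regular functions $h$. We also do not know whether the pair (M), (L) persists, with the nontriviality condition in \eqref{eq:bc}, under an arbitrary closed terminal constraint.

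\end{document}
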